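\documentclass[onecolumn]{autart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tth}{\tilde\theta}

\begin{document}
\begin{frontmatter}

\title{Robustness of recursive least squares with forgetting factor and learned output weight for multiple-output systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We analyze multiple-output recursive least squares with forgetting factor when the output weight is the running covariance of the algorithm's own prediction errors. Under persistent excitation and without noise, it converges faster than with any fixed weight. However, every bounded noise gives a bounded estimation error if and only if each linear combination of the outputs is, uniformly, persistently exciting on its own. Otherwise, arbitrarily small white noise makes the error unbounded almost surely. A constant floor on the weight does not restore robustness, whereas a relative floor does.
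\end{abstract}

\end{frontmatter}

\section{Introduction}
This note concerns the matrix that weights the outputs in recursive least squares with forgetting factor (RLSFF). For a single output, exponential convergence of RLSFF under persistent excitation is due to \cite{JJBA}. The algorithm for multiple-output (MO) systems is treated in \cite{IB} and \cite{GBB}. Br\"uggemann and Bitmead \cite{BB} include a user-defined weight $T$, prove exponential convergence, and note that bounded noise then leaves an error proportional to the noise bound. The natural choice of $T$ is the noise covariance. As this is rarely known, it is standard to replace it by a running average of the outer products of the prediction errors. The multivariable recursive prediction error method does so \cite[Ch.~3]{LS}, and a close variant is used in econometrics \cite{KK}.

We ask whether the conclusions of \cite{BB} survive when $T$ is learned in this way, a question we have not found in the literature. The convergence theory in \cite{LS} assumes vanishing gains and bounded estimates, and the recent MO error bounds in \cite{SBKD} keep the weight fixed. The closest result is that of Lai and Bernstein \cite[Theorem~3]{LB}. It permits time-varying weights, but assumes that the \emph{weighted} regressor is bounded and persistently exciting and that the weighted noise is bounded. These hypotheses are verified there from uniform upper and lower bounds on the weight. A learned weight need not have a lower bound, and an upper bound amounts to the boundedness that is to be proved. There are also reasons for caution. Matrix-weighted averages can leave the convex hull of their data \cite{CL}, and stability need not imply robustness, either for nonlinear systems \cite{TH} or for Kalman filters that converge only asymptotically \cite{RQM}.

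We answer the question for every persistently exciting regressor, all forgetting factors and all initial conditions. Exponential convergence survives, at a better rate (Lemma~\ref{lem:free}). Robustness to bounded noise survives exactly under a stronger excitation condition (Theorem~\ref{thm:main}). This condition is automatic for one output, but fails as soon as one parameter is absent from one output. Without it, a noise of period two can make the error grow exponentially, even if the weight is kept above a constant floor (Theorem~\ref{thm:exp}). Finally, a small change to the weight update gives robustness under ordinary persistent excitation (Corollary~\ref{cor:fix}).

\section{Main results}
Let the data be generated by
\begin{align}\label{eq:sys}
y_{k+1}=\psi_k^\top\theta+v_k,\qquad k\geq0,
\end{align}
with output $y_{k+1}\in\R^n$, noise $v_k\in\R^n$, deterministic regressor $\psi_k\in\R^{m\times n}$ and unknown parameter $\theta\in\R^m$. Write $\tth_k=\theta-\hat\theta_k$ for the estimation error and $e_k=y_{k+1}-\psi_k^\top\hat\theta_k=\psi_k^\top\tth_k+v_k$ for the prediction error. Given $\lambda,\mu\in(0,1)$, the algorithm is
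\begin{align}
T_k&=\mu T_{k-1}+(1-\mu)\big(e_ke_k^\top+\varepsilon_kI\big),\label{eq:T}\\
\hat\theta_{k+1}&=\hat\theta_k+P_{k-1}\psi_kD_k^{-1}e_k,\label{eq:theta}\\
P_k&=\lambda^{-1}\big(I-P_{k-1}\psi_kD_k^{-1}\psi_k^\top\big)P_{k-1},\label{eq:P}
\end{align}
where $D_k=\lambda T_k+\psi_k^\top P_{k-1}\psi_k$. An initial condition consists of $\tth_0$ and symmetric matrices $P_{-1}>0$ and $T_{-1}>0$. Equations \eqref{eq:theta} and \eqref{eq:P} are those of \cite{BB} with $T_k$ in place of $T$.

\emph{Unless stated otherwise, $\varepsilon_k=0$.} The case $\mu=\lambda$ is then the constant-gain form of the method in \cite{LS}. We also consider two safeguards: the \emph{constant floor} $\varepsilon_k=\varepsilon$ and the \emph{relative floor} $\varepsilon_k=\varepsilon|e_k|^2$. Throughout, $|x|_Q^2=x^\top Qx$, $\|\cdot\|$ is the spectral norm, and $c,C$ are positive constants that do not depend on $k$ and may change from line to line.

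\begin{defn}\label{def:PE}
The sequence $\{\psi_k\}$ is persistently exciting (PE) if there are $S$ and $\alpha,\beta>0$ with
\begin{align*}
\alpha I\leq\sum_{i=j}^{j+S}\psi_i\psi_i^\top\leq\beta I\qquad\text{for all }j\geq0.
\end{align*}
It is completely persistently exciting (CPE) if, in addition, there are $S_0$ and $\alpha_0>0$ with
\begin{align*}
\sum_{i=j}^{j+S_0}\psi_iuu^\top\psi_i^\top\geq\alpha_0I\qquad\text{for all $j\geq0$ and all unit vectors }u\in\R^n.
\end{align*}
\end{defn}
PE is the assumption of \cite{BB}, and says that the outputs together determine $\theta$. CPE says that every scalar output $u^\top y$ does so. The two coincide for $n=1$.

For any positive definite weights, the matrix inversion lemma gives the usual identities
\begin{align}
P_k^{-1}&=\lambda P_{k-1}^{-1}+\psi_kT_k^{-1}\psi_k^\top,\label{eq:info}\\
P_k^{-1}(\tth_{k+1}-\tth_k)&=-\psi_kT_k^{-1}e_k,\label{eq:step}\\
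P_k^{-1}\tth_{k+1}&=\lambda P_{k-1}^{-1}\tth_k-\psi_kT_k^{-1}v_k.\label{eq:err}
\end{align}
Since \eqref{eq:T} implies $T_k\geq\mu T_{k-1}$, we also have
\begin{align}\label{eq:low}
P_k^{-1}\geq\sum_{i=0}^k(\lambda\mu)^{k-i}\psi_iT_k^{-1}\psi_i^\top.
\end{align}
Under PE, therefore, bounds on $\tth_k$ and $v_k$ yield bounds on $e_k$, $T_k$ and $P_k$ that do not otherwise depend on the noise. We use this repeatedly, and begin with the noise-free case.

\begin{lem}\label{lem:free}
Let $\{\psi_k\}$ be PE and $v_k\equiv0$. For every initial condition there are $c,C>0$ such that, for all $k\geq0$,
\begin{align*}
c(\lambda\mu)^k|\tth_0|\leq|\tth_k|\leq C(\lambda\mu)^k|\tth_0|,\qquad\|T_k\|\leq C\mu^k.
\end{align*}
\end{lem}
\begin{pf}
As for a fixed weight (see e.g. \cite{GBB}), \eqref{eq:err} gives $\tth_k=\lambda^kP_{k-1}P_{-1}^{-1}\tth_0$. By \eqref{eq:info}, $\lambda^kP_{k-1}\leq P_{-1}$, so $\tth_k$ and $T_k$ are bounded. By \eqref{eq:low}, $\|P_{k-1}\|\leq C\|T_{k-1}\|$. Hence $|e_k|\leq C\lambda^k\|T_{k-1}\|$ and
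\begin{align*}
\|T_k\|\leq\mu\|T_{k-1}\|+C\lambda^{2k}\|T_{k-1}\|^2\leq\mu\|T_{k-1}\|\big(1+C\lambda^{2k}\big).
\end{align*}
The product $\prod_k(1+C\lambda^{2k})$ converges, which proves both upper bounds. Finally, $T_k\geq\mu^{k+1}T_{-1}$ and \eqref{eq:info} give $\|P_{k-1}^{-1}\|\leq C\mu^{-k}$, which proves the lower bound.\hfill$\blacksquare$
\end{pf}
With a fixed weight the exact rate is $\lambda^k$, so learning the weight accelerates convergence. The next lemma admits noise. It uses the Lyapunov function of \cite{JJBA} and \cite{BB}, but assumes nothing about the size of $T_k$.

\begin{lem}\label{lem:gain}
Let $\{\psi_k\}$ be PE and $|v_k|\leq\delta$, and use \eqref{eq:T} with either floor or with none. Suppose that, for some $S_0$ and $\alpha_0>0$,
\begin{align}\label{eq:cond}
\sum_{i=k-S_0}^k\psi_iT_k^{-1}\psi_i^\top\geq\alpha_0\|T_k^{-1}\|I\qquad\text{for all }k\geq S_0.
\end{align}
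Then, for all $k>S_0$,
\begin{align}\label{eq:ISS}
|\tth_k|^2\leq\gamma\lambda^k+\frac{\kappa}{\alpha_0}\,\delta^2,\qquad\kappa=\sum_{j=0}^{S_0}(\lambda\mu)^{-j},
\end{align}
where the constant $\gamma$ depends on the noise only through $\delta$.
\end{lem}
\begin{pf}
Let $W_k=\tth_k^\top P_{k-1}^{-1}\tth_k$. Multiply \eqref{eq:err} by $\tth_{k+1}^\top$. The Cauchy--Schwarz inequality and \eqref{eq:info} give $W_{k+1}\leq W_{k+1}^{1/2}(\lambda W_k+|v_k|^2_{T_k^{-1}})^{1/2}$, that is,
\begin{align*}
W_{k+1}\leq\lambda W_k+|v_k|^2_{T_k^{-1}}.
\end{align*}
Fix $k>S_0$ and set $Q_i=\lambda^{k-1-i}T_i^{-1}$ and $s_k=\sum_{i=S_0}^{k-1}\|Q_i\|$. Then $W_k\leq\lambda^{k-S_0}W_{S_0}+\delta^2s_k$. Since $Q_i\leq(\lambda\mu)^{-j}Q_{i-j}$, condition \eqref{eq:cond} implies
\begin{align*}
\alpha_0\|Q_i\|I\leq\sum_{j=0}^{S_0}(\lambda\mu)^{-j}\psi_{i-j}Q_{i-j}\psi_{i-j}^\top.
\end{align*}
Summing over $S_0\leq i<k$ and using \eqref{eq:info}, we get $\alpha_0s_kI\leq\kappa P_{k-1}^{-1}$. Thus
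\begin{align}\label{eq:pre}
|\tth_k|^2\leq\frac{\kappa}{\alpha_0}\Big(\delta^2+\frac{\lambda^{k-S_0}W_{S_0}}{s_k}\Big).
\end{align}
By continuity, the variables up to time $S_0$ are bounded uniformly over all noises with $|v_k|\leq\delta$. As $s_k\geq\lambda^{k-1-S_0}/\|T_{S_0}\|$, \eqref{eq:pre} bounds $\tth_k$, and hence $T_k$, uniformly in $k$ and in the noise. It follows that $s_k\geq1/\|T_{k-1}\|\geq c$, and \eqref{eq:pre} gives \eqref{eq:ISS}.\hfill$\blacksquare$
\end{pf}

For the converse, we first treat regressors for which one output is blind to some parameters. Call a PE sequence \emph{split} if $n\geq2$ and, for some $1\leq p\leq m$,
\begin{align}\label{eq:split}
\psi_k=\begin{bmatrix}A_k&0\\B_k&g_k\end{bmatrix},\qquad A_k\in\R^{p\times(n-1)},\quad g_k\in\R^{m-p},
\end{align}
with $\{g_k\}$ PE. If $p=m$, the second block row is absent and all statements about it are void. The sequence $\{A_k\}$ is PE, because $A_kA_k^\top$ is the leading block of $\psi_k\psi_k^\top$. Partition accordingly
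\begin{align}\label{eq:blocks}
\tth_k=\begin{bmatrix}\xi_k\\\eta_k\end{bmatrix},\quad
v_k=\begin{bmatrix}v_k'\\v_k''\end{bmatrix},\quad
e_k=\begin{bmatrix}f_k\\w_k\end{bmatrix},\quad
T_k=\begin{bmatrix}U_k&b_k\\b_k^\top&\tau_k\end{bmatrix},
\end{align}
and let $\Sigma_k=U_k-b_kb_k^\top/\tau_k$. Then $\Sigma_k^{-1}$ is the leading block of $T_k^{-1}$, and
\begin{align*}
f_k=A_k^\top\xi_k+B_k^\top\eta_k+v_k',\qquad w_k=g_k^\top\eta_k+v_k''.
\end{align*}
The last output carries no information about $\xi_k$. Its noise nevertheless moves $\xi_k$, through the learned correlation $b_k$.

\begin{lem}\label{lem:steer}
Let $\{\psi_k\}$ be split. For every initial condition and all $\delta,M>0$, there is a noise with $|v_k|\leq\delta$ for which $|\tth_k|>M$ at some time $k$.
\end{lem}
\begin{pf}
Suppose that $|\tth_k|\leq M$ for all $k$ and all noises bounded by $\delta$. Then $e_k$, $T_k$ and $P_k$ are bounded uniformly over these noises. The argument has three parts. Part~I gives a rule for choosing $v_k'$. Part~II drives the learned variance $\tau_k$ to zero, which freezes $\eta_k$. Part~III lets $\tau_k$ grow quickly and pushes $\xi_k$ in a fixed direction.

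\textit{Part I}: Let $z\in\R^{n-1}$ be given at time $k$, and let $z'$ be a unit vector orthogonal to the $n-2$ vectors $f_{k-1},\dots,f_{k-n+2}$ (omitting negative indices). We claim that some $v_k'$ with $|v_k'|\leq\delta/2$ achieves
\begin{align}\label{eq:rule}
|z^\top f_k|\geq\delta|z|/6,\qquad|z'^\top f_k|\geq\delta/6.
\end{align}
We may assume $|z|=1$ and $z^\top z'\geq0$. The unit vector $d=(z+z')/|z+z'|$ has inner product at least $1/\sqrt2$ with both $z$ and $z'$. The three choices $v_k'\in\{0,\pm\delta d/2\}$ therefore give values of $z^\top f_k$ more than $\delta/3$ apart, and likewise for $z'$. Each inequality in \eqref{eq:rule} excludes at most one choice, which proves the claim.

If $n-1$ consecutive vectors $f_k$ obey \eqref{eq:rule}, their determinant has modulus at least $(\delta/6)^{n-1}$. As they are bounded, $U_k\geq cI$ whenever the rule has been used in the last $n-1$ steps.

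\textit{Part II}: The following two estimates hold for any noise. First, $T_k^{-1}\geq\diag(0,1/\tau_k)$, so \eqref{eq:low} and the excitation of $\{g_k\}$ give, once $k$ exceeds the excitation window,
\begin{align}\label{eq:Peta}
P_k^{-1}\geq\frac{c_0}{\tau_k}\diag(0,I_{m-p}),
\end{align}
where $c_0>0$ depends only on $\lambda$, $\mu$ and $\{g_k\}$. Second, let $\Delta=\tth_{k+1}-\tth_k$. By \eqref{eq:step} and \eqref{eq:info}, $|\Delta|^2_{P_k^{-1}}\leq|\Delta|_{P_k^{-1}}|e_k|_{T_k^{-1}}$. Also $|e_k|^2_{T_k^{-1}}\leq1/(1-\mu)$, since $T_k\geq(1-\mu)e_ke_k^\top$. Hence
\begin{align}\label{eq:eta}
|\eta_{k+1}-\eta_k|^2\leq\frac{\tau_k}{c_0(1-\mu)}.
\end{align}

Take $v_k=0$ for $k<k_0$. For $k\geq k_0$, choose $v_k'$ by \eqref{eq:rule} with $z=0$, and set $v_k''=-g_k^\top\eta_k$. Then $w_k=0$, so $\tau_k=\mu\tau_{k-1}$ and $b_k=\mu b_{k-1}$. By \eqref{eq:eta}, $|\eta_k|\leq|\eta_{k_0}|+C\tau_{k_0-1}^{1/2}$ with $C$ independent of $k_0$. By Lemma~\ref{lem:free}, we can fix $k_0$ so large that $\sqrt\beta\,|\eta_k|\leq\delta/4$ for all $k\geq k_0$. Since $|g_k|\leq\sqrt\beta$, this noise is bounded by $\delta$.

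Along the resulting trajectory $b_kb_k^\top/\tau_k\to0$, so $\Sigma_k\geq cI$ for large $k$. The leading $p\times p$ block $G_k$ of $P_k^{-1}$ satisfies $G_k=\lambda G_{k-1}+A_k\Sigma_k^{-1}A_k^\top$ and is thus bounded. The leading block of $P_k$ is at least $G_k^{-1}\geq cI$, while its trailing block tends to zero by \eqref{eq:Peta}. By compactness there is a sequence of times $k\to\infty$ along which $\tth_k$ converges,
\begin{align*}
P_{k-1}\to\diag(\Pi,0),\qquad T_{k-1}\to\diag(U,0),\qquad\Pi>0,\quad U>0,
\end{align*}
and the shifted regressors $\{\psi_{k+i}\}_{i\geq0}$ converge termwise. The limit regressor is split, with the same constants.

\textit{Part III}: Restart the algorithm at time $0$ from these limits, with the limit regressor. If $w_0\neq0$, then $T_k>0$ for all $k\geq0$. In that case \eqref{eq:T}--\eqref{eq:P} are well defined and continuous in all data, although $P_{-1}$ and $T_{-1}$ are singular. Any finite noise sequence bounded by $\delta$ can be appended to the noise of Part~II at the selected times. Passing to the limit shows that $|\tth_k|\leq M$ also holds in the restarted problem, whenever $|v_k|\leq\delta$ and $w_0\neq0$.

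Block inversion of $D_k$ shows that $\eta_k$ is now constant and $P_k=\diag(\Pi_k,0)$. With $F_k=\lambda\Sigma_k+A_k^\top\Pi_{k-1}A_k$, the remaining recursions are
\begin{align}
\xi_{k+1}&=\xi_k-\Pi_{k-1}A_kF_k^{-1}\big(f_k-b_kw_k/\tau_k\big),\label{eq:xi}\\
\lambda\Pi_k&=\Pi_{k-1}-\Pi_{k-1}A_kF_k^{-1}A_k^\top\Pi_{k-1}.\label{eq:Pi}
\end{align}
The latter is equivalent to $\Pi_k^{-1}=\lambda\Pi_{k-1}^{-1}+A_k\Sigma_k^{-1}A_k^\top$.

Fix a horizon $N$ and $\rho\in(0,1/2)$. For $0\leq k\leq N$, choose $v_k'$ by \eqref{eq:rule} with $z=z_k$, and choose $v_k''$ so that
\begin{align*}
|w_k|=\frac{\delta}{4}\rho^{N-k},\qquad w_{k-1}=\sigma_k\rho\,w_k\quad(k\geq1).
\end{align*}
The vectors $z_k$ and signs $\sigma_k=\pm1$ are specified below. Since $\sqrt\beta\,|\eta_k|\leq\delta/4$, we have $|v_k''|\leq\delta/2$ and so $|v_k|\leq\delta$. In the rest of the proof, all constants are independent of $k$, $N$, $\rho$, $z_k$ and $\sigma_k$.

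The $f_k$ are bounded, and Part~I and $U_{-1}>0$ give $cI\leq U_k\leq CI$. Put $f_{-1}=0$ and $\sigma_0=1$. Since $\tau_{-1}=0$ and $b_{-1}=0$, summing \eqref{eq:T} yields
\begin{align*}
\tau_k=(1-\mu)w_k^2\big(1+O(\rho^2)\big),\qquad
b_k=(1-\mu)w_k\big(f_k+\mu\rho\sigma_kf_{k-1}+O(\rho^2)\big).
\end{align*}
Consequently,
\begin{align}\label{eq:exp}
\Sigma_k=\mu U_{k-1}+O(\rho),\qquad f_k-b_kw_k/\tau_k=-\mu\rho\sigma_kf_{k-1}+O(\rho^2).
\end{align}
For small $\rho$, it follows that $\Sigma_k$ lies between $cI$ and $CI$. As $\{A_k\}$ is PE, the same holds for $\Pi_k$ and $F_k$.

Fix a unit vector $q\in\R^p$ and let $h_k=A_k^\top\Pi_{k-1}q$. Define
\begin{align*}
\bar\Pi_k&=\big(\lambda\Pi_{k-1}^{-1}+\mu^{-1}A_kU_{k-1}^{-1}A_k^\top\big)^{-1},\\
H_k&=\lambda\mu^2U_{k-1}+A_{k+1}^\top\bar\Pi_kA_{k+1},\qquad
z_k=H_k^{-1}A_{k+1}^\top\bar\Pi_kq.
\end{align*}
These quantities are determined before $v_k$ is chosen, so $z_k$ may be used in \eqref{eq:rule}. We have $cI\leq H_k\leq CI$ and, by \eqref{eq:exp}, $\bar\Pi_k=\Pi_k+O(\rho)$. For $k<N$ it follows that
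\begin{align*}
h_{k+1}=H_kz_k+O(\rho),\qquad F_{k+1}=H_k+\lambda\mu(1-\mu)f_kf_k^\top+O(\rho).
\end{align*}
Hence \eqref{eq:xi}, \eqref{eq:exp} and the Sherman--Morrison formula give
\begin{align*}
q^\top(\xi_{k+2}-\xi_{k+1})=\frac{\mu\rho\,\sigma_{k+1}\,z_k^\top f_k}{1+\lambda\mu(1-\mu)f_k^\top H_k^{-1}f_k}+O(\rho^2).
\end{align*}
Choose $\sigma_{k+1}$ so that the numerator is nonnegative. By \eqref{eq:rule},
\begin{align}\label{eq:push}
q^\top(\xi_{k+2}-\xi_{k+1})\geq c\rho|h_{k+1}|-C\rho^2.
\end{align}
The vectors $h_k$ cannot be small on average. Indeed, \eqref{eq:Pi} and the boundedness of $h_k$ imply
\begin{align*}
C\sum_{k=1}^N|h_k|\geq\sum_{k=1}^Nh_k^\top F_k^{-1}h_k
=\sum_{k=1}^Nq^\top(\Pi_{k-1}-\lambda\Pi_k)q\geq(1-\lambda)cN-C.
\end{align*}
Summing \eqref{eq:push} now gives $2M\geq q^\top(\xi_{N+1}-\xi_1)\geq(c\rho-C\rho^2)N-C$. This is false if we take $\rho$ small and then $N$ large.\hfill$\blacksquare$
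\end{pf}
We can now characterize the regressors for which the algorithm is robust.

\begin{thm}\label{thm:main}
Let $\{\psi_k\}$ be PE, and fix any $\lambda,\mu\in(0,1)$ and any initial condition.
\begin{itemize}
\item[(a)] If $\{\psi_k\}$ is CPE, then \eqref{eq:ISS} holds for every noise with $|v_k|\leq\delta$. Moreover, $v_k\to0$ implies $\tth_k\to0$.
\item[(b)] Suppose $\{\psi_k\}$ is not CPE. Let the $v_k$ be independent, with a common bounded density that has bounded support and is positive near the origin. Then
\begin{align*}
\sup_k|\tth_k|=\infty\qquad\text{almost surely.}
\end{align*}
Moreover, for every $\delta>0$ there is a noise with $|v_k|\leq\delta$ and $v_k\to0$ for which $\tth_k$ is unbounded.
\end{itemize}
\end{thm}
\begin{pf}
Part~I proves (a). For (b), Part~II finds a split limit of the regressor, Part~III shows that a bounded trajectory keeps returning to a compact set, and Part~IV applies Lemma~\ref{lem:steer} at these returns. This passage from reachability to an almost sure statement is a familiar device for Markov chains, see \cite[Ch.~7]{MT}.

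\textit{Part I}: If $u$ is a unit eigenvector for the largest eigenvalue of $T_k^{-1}$, then $T_k^{-1}\geq\|T_k^{-1}\|uu^\top$. So CPE implies \eqref{eq:cond}, and Lemma~\ref{lem:gain} applies. Applying it from later and later initial times gives the second assertion.

\textit{Part II}: Let $\mathcal L$ be the set of termwise limits of shifted sequences $\{\psi_{j_l+k}\}_{k\geq0}$ with $j_l\to\infty$. It is closed under shifts and termwise limits, and its members are PE. Since CPE fails, for each $l$ there are an index $j$ and unit vectors $x_l,u_l$ with
\begin{align*}
\sum_{i=j}^{j+2l}(x_l^\top\psi_iu_l)^2<1/l.
\end{align*}
Shift by $j+l$ and pass to a subsequence. This yields a unit vector $u$ and a sequence $\bar\psi\in\mathcal L$ for which the subspace
\begin{align*}
\mathcal N(\bar\psi)=\{x\in\R^m:\ x^\top\bar\psi_ku=0\text{ for all }k\}
\end{align*}
is nonzero. Keeping $u$ fixed, choose $\bar\psi\in\mathcal L$ to maximize $p=\dim\mathcal N(\bar\psi)$.

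Then $\{\bar\psi_ku\}$ is PE on $\mathcal N(\bar\psi)^\perp$. Otherwise, the same compactness argument would give a limit $\psi'\in\mathcal L$ of shifts of $\bar\psi$ and a unit vector $x\perp\mathcal N(\bar\psi)$ in $\mathcal N(\psi')$. As $\mathcal N(\psi')\supseteq\mathcal N(\bar\psi)$, this contradicts maximality. Hence $\bar\psi$ is split in suitable orthonormal bases of $\R^m$ and $\R^n$. Such changes of basis preserve the algorithm and all norms, so Lemma~\ref{lem:steer} applies to $\bar\psi$. From now on, $j_l\to\infty$ are shifts along which $\psi$ converges to $\bar\psi$.

\textit{Part III}: Fix $M$. Let $\mathcal E$ be the event $\sup_k|\tth_k|\leq M$, and let $\mathcal F_k$ be generated by $v_0,\dots,v_{k-1}$. On $\mathcal E$, the sequences $e_k$, $T_k$ and $P_k$ have deterministic bounds.

Choose an $\mathcal F_k$-measurable unit vector $z_k\in\R^n$ orthogonal to $e_{k-1},\dots,e_{k-n+1}$, and put $r_k=|z_k^\top e_k|$. The density is bounded and has bounded support, so $\mathbb P(r_k\leq s)\leq Cs$ for all $s>0$. Thus $\mathbb E\,r_k^{-1/2}\leq C$. The determinant of $e_{k-n+1},\dots,e_k$ has modulus at least $r_{k-n+1}\cdots r_k$. Therefore, on $\mathcal E$ and for $k\geq n-1$,
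\begin{align*}
\|T_k^{-1}\|\leq C\max_{k-n<i\leq k}r_i^{-2n}.
\end{align*}
For earlier $k$ we have $T_k\geq\mu^nT_{-1}$. With $\nu=1/(4n)$, this gives $\mathbb E[1_{\mathcal E}\|T_k^{-1}\|^\nu]\leq C$ for all $k$. By \eqref{eq:info},
\begin{align*}
\|P_k^{-1}\|^\nu\leq\|P_{-1}^{-1}\|^\nu+\beta^\nu\sum_{i=0}^k\lambda^{\nu(k-i)}\|T_i^{-1}\|^\nu,
\end{align*}
so also $\mathbb E[1_{\mathcal E}\|P_k^{-1}\|^\nu]\leq C$. By Fatou's lemma, almost surely on $\mathcal E$,
\begin{align*}
\liminf_{l\to\infty}\big(\|T_{j_l-1}^{-1}\|^\nu+\|P_{j_l-1}^{-1}\|^\nu\big)<\infty.
\end{align*}
Write $X_k=(\tth_k,P_{k-1},T_{k-1})$, and let $\mathcal K_R$ be the compact set of states with $|\tth|\leq M$ and $R^{-1}I\leq P,T\leq RI$. Almost surely on $\mathcal E$, there is thus an integer $R$ such that $X_{j_l}\in\mathcal K_R$ for infinitely many $l$.

\textit{Part IV}: Take $\delta$ so small that the density is positive on the ball of radius $2\delta$. For each state in $\mathcal K_R$, Lemma~\ref{lem:steer} provides a finite noise sequence bounded by $\delta$ that drives the error beyond $M$ under $\bar\psi$. By continuity, the error also exceeds $M$ for nearby states, noises and regressors. A neighborhood of this noise sequence has positive probability. Covering $\mathcal K_R$ by finitely many neighborhoods, we obtain $\pi_R>0$ such that, for all large $l$,
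\begin{align*}
\mathbb P(\mathcal E\mid\mathcal F_{j_l})\leq1-\pi_R\qquad\text{on the event }X_{j_l}\in\mathcal K_R.
\end{align*}
By L\'evy's zero--one law, $\mathbb P(\mathcal E\mid\mathcal F_k)\to1$ almost surely on $\mathcal E$. Together with Part~III, this forces $\mathbb P(\mathcal E)=0$. As $M$ is arbitrary, the first assertion of (b) follows.

For the second, note that every tail of $\{\psi_k\}$ is PE but not CPE. Proceed in stages $l=1,2,\dots$. At stage $l$, apply the first assertion from the current time and state, with noise uniform on the ball of radius $\delta/l$. Follow an unbounded realization for at least one step, until $|\tth_k|>l$. The concatenated noise has the required properties.\hfill$\blacksquare$
\end{pf}

\begin{rem}
CPE holds if the vectorized regressors are PE in $\R^{mn}$, since $x^\top\psi_ku$ is the inner product of $\psi_k$ with $xu^\top$. It fails if some entry of $\psi_k$ is always zero. Case (b) thus includes every model $\psi_k=I_n\otimes\varphi_k$ with $n\geq2$ and $\{\varphi_k\}$ PE, such as multivariable finite impulse response models. It even includes $\psi_k=I_2$, the estimation of a constant vector from direct measurements.
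\end{rem}

The bursts behind Theorem~\ref{thm:main}(b) pass through nearly singular weights and may be extremely rare. One might hope that a constant floor, which keeps $T_k$ uniformly positive definite, removes the instability. The next theorem shows that it does not, and that divergence can be sustained. For $t\in(0,1/2)$, take $m=1$, $n=2$ and
\begin{align}\label{eq:ex}
\psi_k=\begin{bmatrix}a_k&0\end{bmatrix},\qquad
v_k=\begin{bmatrix}0\\\delta a_k\omega_k\end{bmatrix},\qquad
(a_k,\omega_k)=\begin{cases}(t,1+t),&k\text{ even},\\(1,1),&k\text{ odd}.\end{cases}
\end{align}
This regressor is PE and $|v_k|\leq\delta$. The first output is noise-free and the second does not involve $\theta$, so any fixed diagonal weight gives $\tth_k\to0$. We keep the notation $U_k,b_k,\tau_k,\Sigma_k$ of \eqref{eq:blocks}.

\begin{thm}\label{thm:exp}
For all $\lambda,\mu\in(0,1)$ there are $t\in(0,1/2)$ and $r>1$ with the following property. Let $\delta>0$, use the data \eqref{eq:ex}, and use a constant floor $0\leq\varepsilon\leq t^4\delta^2$. Suppose $\tth_0\neq0$ and $b_{-1}\tth_0\geq0$; the latter holds if $T_{-1}$ is diagonal. Then $|\tth_k|\geq r^k$ for all large $k$.
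\end{thm}
\begin{pf}
Part~I rewrites the algorithm as a positive system, Part~II expands it in $t$, and Part~III averages over time. Here $c$, $C$ and the constants in $O(\cdot)$ depend only on $\lambda$ and $\mu$. The estimates hold for small $t$ and for all $k$ beyond a time that may depend on all the data.

\textit{Part I}: By symmetry, assume $\tth_0>0$ and $b_{-1}\geq0$. With $w_k=\delta a_k\omega_k$, set
\begin{align*}
\phi_k=\frac{\delta b_k}{\tau_k},\qquad
L_k=\frac{(1-\mu)w_k^2}{\tau_k},\qquad
\zeta_k=\frac{(1-\mu)\varepsilon}{\tau_k},\qquad
K_k=\frac{a_k^2P_k}{\Sigma_k}=1-\frac{\lambda P_k}{P_{k-1}}.
\end{align*}
Then $K_k\in(0,1)$ and $1-L_k-\zeta_k=\mu\tau_{k-1}/\tau_k>0$. Equations \eqref{eq:T} and \eqref{eq:step} become
\begin{align}\label{eq:pos}
\phi_k=(1-L_k-\zeta_k)\phi_{k-1}+\frac{L_k}{\omega_k}\tth_k,\qquad
\tth_{k+1}=(1-K_k)\tth_k+K_k\omega_k\phi_k.
\end{align}
In particular, $\tth_k>0$ and $\phi_k>0$ for $k\geq0$.

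The sequence $\tau_k=\mu\tau_{k-1}+(1-\mu)(w_k^2+\varepsilon)$ approaches a cycle of period two. With $\ell=(1-\mu^2)/\mu$, evaluating this cycle gives
\begin{align}\label{eq:L}
L_{2j}=\ell t^2+O(t^3),\qquad L_{2j+1}=1-\mu^2+O(t^2),\qquad\zeta_k=O(t^4).
\end{align}
Next, $T_k\geq\mu T_{k-1}$ implies $\Sigma_k\geq\mu\Sigma_{k-1}$, so
\begin{align*}
\frac{K_k}{1-K_k}=\frac{a_k^2P_{k-1}}{\lambda\Sigma_k}\leq\frac{a_k^2}{\lambda\mu\,a_{k-1}^2}K_{k-1}.
\end{align*}
Writing $x_j=1-K_{2j+1}$, we obtain
\begin{align}\label{eq:K}
\lambda\mu t^2\Big(\frac1{x_j}-1\Big)\leq K_{2j}\leq\frac{K_{2j}}{1-K_{2j}}\leq\frac{t^2}{\lambda\mu}.
\end{align}

\textit{Part II}: Let $d_k=1-\phi_{k-1}/\tth_k$ and $d_k'=1-\phi_k/\tth_k<1$. By \eqref{eq:pos},
\begin{align*}
d_k'&=(1-L_k-\zeta_k)d_k+L_k(1-1/\omega_k)+\zeta_k,\\
d_{k+1}&=\frac{(1-K_k)d_k'+K_k(\omega_k-1)(1-d_k')}{1-K_k+K_k\omega_k(1-d_k')}.
\end{align*}
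The denominator is at least $1-K_k$. Hence \eqref{eq:L} and \eqref{eq:K} give
\begin{align*}
|d_k'|\leq(1-L_k)|d_k|+Ct^3,\qquad|d_{k+1}|\leq(1+Ct^3)|d_k'|+Ct^3.
\end{align*}
Thus $|d_{k+2}|\leq(\mu^2+Ct^2)|d_k|+Ct^3$, and eventually $d_k$ and $d_k'$ are $O(t^3)$. Up to errors $O(t^4)$, the recursions then read
\begin{align*}
d_{2j}'=d_{2j}+\ell t^3,\qquad d_{2j+1}=d_{2j}'+tK_{2j},\qquad
d_{2j+1}'=\mu^2d_{2j+1},\qquad d_{2j+2}=x_jd_{2j+1}'.
\end{align*}
Put $Y_j=\mu d_{2j+1}/t^3=O(1)$. Since $\phi_k/\phi_{k-1}=(1-d_k')/(1-d_k)$,
\begin{align}\label{eq:growth}
\log\frac{\phi_{2j+1}}{\phi_{2j-1}}=\ell t^3\big(Y_j-1+O(t)\big).
\end{align}
The first inequality in \eqref{eq:K} gives
\begin{align*}
Y_j\geq\mu^2x_{j-1}Y_{j-1}+1-\mu^2+\lambda\mu^2(1/x_j-1)-Ct.
\end{align*}
In terms of $V_j=Y_j-\lambda\mu^2/x_j$, this is
\begin{align}\label{eq:V}
V_j\geq\mu^2x_{j-1}V_{j-1}+c_t,\qquad c_t=(1-\mu^2)(1-\lambda\mu^2)-Ct>0.
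\end{align}
It follows that $c_t\leq V_j\leq C$ for all $j$ from some $j_0$ on.

\textit{Part III}: Let $\bar x$ and $\bar V$ be the geometric means of $x_j$ and $V_j$ over $j_0\leq j<j_0+J$, and let $J\to\infty$. The geometric mean is superadditive on positive vectors, and shifting the index range by one changes $\bar V$ by $o(1)$. So \eqref{eq:V} gives $\bar V\geq\mu^2\bar x\bar V+c_t-o(1)$. By the inequality of arithmetic and geometric means,
\begin{align}
\frac1J\sum_{j=j_0}^{j_0+J-1}Y_j
&\geq\frac{\lambda\mu^2}{\bar x}+\frac{(1-\mu^2)(1-\lambda\mu^2)}{1-\mu^2\bar x}-Ct-o(1)\nonumber\\
&=1+\frac{\mu^2(1-\bar x)(\lambda-\bar x)}{\bar x(1-\mu^2\bar x)}-Ct-o(1).\label{eq:mean}
\end{align}
It remains to show that $\bar x$ stays below $\lambda$. We have
\begin{align*}
x_j(1-K_{2j})=\lambda^2P_{2j+1}/P_{2j-1},\qquad P_{2j+1}\leq\Sigma_{2j+1}\leq U_{2j+1}.
\end{align*}
By Part~II, $\tth_{k+1}/\tth_k=1+O(t^3)$, so \eqref{eq:T} implies $\limsup_kk^{-1}\log U_k\leq Ct^3$. Telescoping and using \eqref{eq:K}, we find $\bar x\leq\lambda^2+Ct^2+o(1)$.

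For small $t$ and large $J$, therefore, $\bar x\leq(\lambda+\lambda^2)/2$ and the right side of \eqref{eq:mean} is at least $1+c$. After decreasing $t$ if necessary, \eqref{eq:growth} gives $\liminf_jj^{-1}\log\phi_{2j+1}\geq ct^3$. Since $d_k$ and $d_k'$ are $O(t^3)$, both $\tth_{2j+1}$ and $\tth_{2j+2}$ exceed $\phi_{2j+1}/2$ for large $j$. The claim follows.\hfill$\blacksquare$
\end{pf}

It is enough, on the other hand, to bound the condition number of the weight. The relative floor does so. It is a recursive form of shrinkage toward a multiple of the identity, as used for covariance estimation in \cite{LW}.

\begin{cor}\label{cor:fix}
Let $\{\psi_k\}$ be PE and $|v_k|\leq\delta$, and use the relative floor with any $\varepsilon>0$. Then \eqref{eq:ISS} holds with $S_0=S$ and $\alpha_0=\alpha/\chi$, where
\begin{align*}
\chi=\max\big\{1+1/\varepsilon,\ \|T_{-1}\|\,\|T_{-1}^{-1}\|\big\}.
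\end{align*}
\end{cor}
\begin{pf}
The positive semidefinite matrices with $\lambda_{\max}\leq\chi\lambda_{\min}$ form a convex cone. It contains $T_{-1}$ and every $e_ke_k^\top+\varepsilon|e_k|^2I$, and hence every $T_k$. So $T_k^{-1}\geq\chi^{-1}\|T_k^{-1}\|I$, and PE implies \eqref{eq:cond}. Now apply Lemma~\ref{lem:gain}.\hfill$\blacksquare$
\end{pf}

\begin{rem}
Theorem~\ref{thm:main}(a) and Corollary~\ref{cor:fix} are proved along each trajectory. They therefore also cover regressors that depend on past noise, provided the excitation condition holds. Theorem~\ref{thm:main}(b) uses that the regressor is fixed in advance, and makes no claim about autoregressive or closed-loop data.
\end{rem}

\section{Conclusion}
Learning the output weight of RLSFF from the prediction errors improves the noise-free rate from $\lambda^k$ to $(\lambda\mu)^k$, but it separates MO systems from single-output systems. Among persistently exciting regressors, robustness to bounded noise holds exactly for those that are completely persistently exciting. A constant floor on the weight still allows exponential divergence, while a relative floor recovers, under ordinary persistent excitation, an asymptotic error proportional to the noise bound.

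\end{document}
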